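# A short proof of strong convergence of regularized gradient-projection methods for equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Zhang proved that an implicit and an explicit regularized gradient-projection method converge strongly to the minimum-norm common solution of an equilibrium problem and a constrained convex minimization problem in a Hilbert space. We derive both theorems from one short lemma about a single step of the method. As in their work, the bifunction satisfies the standard conditions (A1)–(A4), the gradient is $\frac1L$-inverse strongly monotone, and a common solution exists. The proof works for step sizes $0<\lambda<2/L$, resolvent parameters bounded away from zero, and positive regularization parameters that tend to zero and, for the explicit method, have divergent sum. It needs no preliminary bound on the iterates, no nonexpansiveness of any mapping, and no quoted lemma on recursive inequalities.

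**Keywords:** Equilibrium problem, constrained convex minimization, gradient projection, regularization, minimum-norm solution.

**2010 MSC:** 47J25, 47H05, 90C25.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. A mapping $F:C\to H$ is $\frac1L$-inverse strongly monotone ($\frac1L$-ism), where $L>0$, if
$$\langle Fx-Fy,x-y\rangle\ge\tfrac1L\|Fx-Fy\|^2,\qquad\forall x,y\in C.$$

We deal with two problems. The equilibrium problem for a bifunction $\varphi:C\times C\to\mathbb R$ asks for $z\in C$ with
$$\varphi(z,y)\ge0,\qquad\forall y\in C.\tag{1.1}$$
Its solution set is written $EP(\varphi)$. The constrained convex minimization problem for a differentiable convex function $g$ is
$$\min_{x\in C}g(x).\tag{1.2}$$
Its solution set is written $U$. The gradient-projection method for (1.2) may converge only weakly, and adding a vanishing Tikhonov term $\beta_nI$ to $\nabla g$ is a standard remedy; see Xu [15].

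In 2016, Tian and Zhang [13] combined this remedy with a resolvent step for (1.1). They studied the implicit scheme
$$\begin{cases}\varphi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,&\forall y\in C,\\ x_n=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)u_n,\end{cases}\tag{1.3}$$
and the explicit scheme
$$\begin{cases}\varphi(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,&\forall y\in C,\\ x_{n+1}=P_C\big(I-\lambda(\nabla g+\beta_nI)\big)u_n,\end{cases}\tag{1.4}$$
where $x_n,u_n\in C$. They assumed that $\varphi$ satisfies (A1)–(A4) of Section 2, that $\nabla g$ is $\frac1L$-ism, that $U\cap EP(\varphi)\neq\emptyset$, and that
$$0<\lambda<\frac2{2+L},\quad\liminf_{n\to\infty}r_n>0,\quad\beta_n\in(0,1),\quad\beta_n\to0,\quad\sum\beta_n=\infty.$$
For (1.4) they also required
$$\sum|r_{n+1}-r_n|<\infty,\qquad\sum|\beta_{n+1}-\beta_n|<\infty.\tag{1.5}$$
Their conclusion is that $x_n\to P_{U\cap EP(\varphi)}(0)$. For (1.4), they bound the iterates, compare consecutive resolvents, prove $x_{n+1}-x_n\to0$, and invoke the demiclosedness principle. Xu's lemma on recursive inequalities [14] is used twice. Scheme (1.3) has a separate proof.

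More economical arguments are known for related iterations. In 2008, Maingé [9] introduced a subsequence technique that avoids conditions such as (1.5). In 2012, Saejung and Yotkaew [12] turned it into a lemma on real sequences, and Aoyama, Kimura and Kohsaka [2] obtained a general theorem of Halpern type; see also [1, Theorem 5.3]. A recent scalar lemma in the same spirit is [3, Lemma 3.1]. Along this route one bounds the whole orbit, checks strong quasinonexpansiveness and demiclosedness, derives a recursive inequality, and applies the scalar lemma.

In 2019, May [10] gave a short proof for the regularized gradient-projection method with decreasing regularization parameters and no equilibrium step. It combines descent of the regularized objective, convergence of its minimizers, and Xu's lemma.

The proof below replaces these stages by one observation. Let $q$ be the minimum-norm solution. If a step with large index lowers the squared distance to $q$ by at most $\varepsilon\lambda\beta_n$, then it ends within roughly $\sqrt\varepsilon$ of $q$, wherever it started (Lemma 3.1). This follows by using the two inequalities that define the step twice, once at $q$ and once at a weak limit. The implicit theorem is the case $\varepsilon=0$, and the explicit theorem takes a few more lines. Under the above assumptions on $\varphi$, $g$ and $U\cap EP(\varphi)$, we recover both theorems of [13], for $0<\lambda<2/L$ and without (1.5).

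The contribution is this shorter argument. The weakening of the hypotheses is to be expected from [2, 9, 12], and the individual devices have precedents:

- Lemma 2.1 is Minty's argument [11], in its usual form for bifunctions [4].
- Comparing norms at a weak limit is the classical argument for Tikhonov regularization, as in [10].
- The three-point estimate for ism mappings is standard, and so is keeping the residuals divided by the regularization parameter.
- Separating the indices at which the error drops from the others is familiar from [9] and from the theory of recursive inequalities; see, for example, [8].

Section 4 treats the split feasibility problem, and Section 5 gives an example with exactly computed iterates.

## 2. Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The conditions on $\varphi$ are:

- **(A1)** $\varphi(x,x)=0$ for all $x\in C$;
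- **(A2)** $\varphi(x,y)+\varphi(y,x)\le0$ for all $x,y\in C$;
- **(A3)** $\limsup_{s\downarrow0}\varphi(sz+(1-s)x,y)\le\varphi(x,y)$ for all $x,y,z\in C$;
- **(A4)** $\varphi(x,\cdot)$ is convex and lower semicontinuous for every $x\in C$.

The convergence proofs rely on three textbook facts.

- **(F1)** If $v=P_Cw$, then $\langle w-v,v-y\rangle\ge0$ for all $y\in C$.
- **(F2)** A point $z\in C$ minimizes a differentiable convex function $g$ over $C$ if and only if $\langle\nabla g(z),y-z\rangle\ge0$ for all $y\in C$.
- **(F3)** Every bounded sequence in $C$ has a subsequence converging weakly to a point of $C$. Every convex lower semicontinuous function on $C$ is weakly lower semicontinuous.

**Lemma 2.1** (Minty; see [4, 11]). *Let $f:C\times C\to\mathbb R$ satisfy (A1)–(A4), and let $z\in C$. Then $z\in EP(f)$ if and only if $f(y,z)\le0$ for all $y\in C$.*

*Proof.* Necessity follows from (A2). For sufficiency, let $y\in C$, $s\in(0,1)$ and $z_s=sy+(1-s)z$. By (A1) and (A4),
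$$0=f(z_s,z_s)\le sf(z_s,y)+(1-s)f(z_s,z)\le sf(z_s,y).$$
Thus $f(z_s,y)\ge0$, and (A3) gives $f(z,y)\ge0$. $\square$

## 3. Main results

In this section, $\varphi$ satisfies (A1)–(A4), $g$ is convex with $\frac1L$-ism gradient on $C$, and $S:=U\cap EP(\varphi)$ is nonempty. Put
$$\psi(x,y)=\langle\nabla g(x),y-x\rangle.$$
Since $\nabla g$ is monotone and Lipschitz continuous, $\psi$ also satisfies (A1)–(A4). By (F2), $U=EP(\psi)$. Hence Lemma 2.1 gives
$$S=\{z\in C:\ \varphi(y,z)\le0\text{ and }\psi(y,z)\le0\text{ for all }y\in C\}.\tag{3.1}$$
So $S$ is closed and convex, and it has a unique point of least norm, $q=P_S(0)$.

In the next lemma, $x_n$ is the input of a step and $v_n$ is its output. No relation between different steps is assumed.

**Lemma 3.1.** *Let $0<\lambda<2/L$, and let $r_n,\beta_n>0$ satisfy $\liminf r_n>0$ and $\beta_n\to0$. Put $t_n=\lambda\beta_n$. Let $x_n,u_n,v_n\in C$ satisfy*
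$$\varphi(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\qquad v_n=P_C\big((1-t_n)u_n-\lambda\nabla g(u_n)\big).$$
*Suppose that $\varepsilon\ge0$ and that the set*
$$J=\{n:\ \|x_n-q\|^2-\|v_n-q\|^2\le\varepsilon t_n\}$$
*is infinite. Then $\displaystyle\limsup_{n\to\infty,\ n\in J}\|v_n-q\|^2\le\varepsilon$.*

*Proof.* Fix $c$ with $0<c<1-\lambda L/2$. We consider only those $n\in J$ that are so large that $1-t_n-\lambda L/2\ge c$, and we omit the index $n$ in the computations.

Let $y\in C$. The inequality for $u$ and (A2) give
$$r\,\varphi(y,u)\le\langle x-u,u-y\rangle.\tag{3.2}$$
With $d=\nabla g(u)-\nabla g(y)$, the ism property gives
$$\langle d,v-y\rangle=\langle d,u-y\rangle-\langle d,u-v\rangle\ge\tfrac1L\|d\|^2-\|d\|\,\|u-v\|\ge-\tfrac L4\|u-v\|^2.$$
By (F1), $\lambda\langle\nabla g(u),v-y\rangle\le\langle(1-t)u-v,v-y\rangle$. Since $\psi(y,v)=\langle\nabla g(u)-d,v-y\rangle$, we obtain
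$$\lambda\,\psi(y,v)\le(1-t)\langle u-v,v-y\rangle-t\langle v,v-y\rangle+\tfrac{\lambda L}4\|u-v\|^2.\tag{3.3}$$

First take $y=q$. The left sides of (3.2) and (3.3) are then nonnegative, because $q\in EP(\varphi)\cap EP(\psi)$. Multiply (3.2) by $2(1-t)$ and (3.3) by $2$, add, and substitute
$$\begin{aligned}2\langle x-u,u-q\rangle&=\|x-q\|^2-\|x-u\|^2-\|u-q\|^2,\\ 2\langle u-v,v-q\rangle&=\|u-q\|^2-\|u-v\|^2-\|v-q\|^2,\\ 2\langle v,v-q\rangle&=\|v\|^2+\|v-q\|^2-\|q\|^2.\end{aligned}$$
The terms $\|u-q\|^2$ cancel, leaving
$$\begin{aligned}(1-t)\|x-u\|^2+\big(1-t-\tfrac{\lambda L}2\big)\|u-v\|^2&+t\big(\|v\|^2+\|v-q\|^2-\|q\|^2\big)\\&\le(1-t)\big(\|x-q\|^2-\|v-q\|^2\big).\end{aligned}$$
The right side is at most $\varepsilon t$, since $n\in J$. Division by $t$ yields
$$\frac c{t_n}\big(\|x_n-u_n\|^2+\|u_n-v_n\|^2\big)+\|v_n\|^2+\|v_n-q\|^2\le\|q\|^2+\varepsilon.\tag{3.4}$$
Therefore, along $J$, the sequence $\{v_n\}$ is bounded, $x_n-u_n\to0$ and $u_n-v_n\to0$.

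Now let $\ell$ be the upper limit in the statement. By (F3), there is a subsequence of $J$ along which $\|v_n-q\|^2\to\ell$ and $v_n\rightharpoonup z\in C$. Along it, $u_n\rightharpoonup z$ as well. For each fixed $y\in C$, the right sides of (3.2) and (3.3) tend to zero. As $\liminf r_n>0$, weak lower semicontinuity gives $\varphi(y,z)\le0$ and $\psi(y,z)\le0$. Thus $z\in S$ by (3.1), and along this subsequence
$$\|q\|\le\|z\|\le\liminf\|v_n\|.$$
Passing to the limit in (3.4), we get $\|q\|^2+\ell\le\|q\|^2+\varepsilon$. $\square$

**Theorem 3.2** (implicit scheme). *Let $\varphi$ satisfy (A1)–(A4), let $g$ be convex with $\frac1L$-ism gradient on $C$, and let $U\cap EP(\varphi)\ne\emptyset$. Let $0<\lambda<2/L$, and assume that*

*(i) $r_n>0$ and $\liminf_{n\to\infty}r_n>0$;*

*(ii) $\beta_n>0$ and $\beta_n\to0$.*

*If $\{x_n\},\{u_n\}\subset C$ satisfy (1.3), then $x_n\to q=P_{U\cap EP(\varphi)}(0)$.*

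*Proof.* Apply Lemma 3.1 with $v_n=x_n$ and $\varepsilon=0$. Then $J=\mathbb N$. $\square$

**Theorem 3.3** (explicit scheme). *Let $\varphi$ satisfy (A1)–(A4), let $g$ be convex with $\frac1L$-ism gradient on $C$, and let $U\cap EP(\varphi)\ne\emptyset$. Let $0<\lambda<2/L$, and assume that*

*(i) $r_n>0$ and $\liminf_{n\to\infty}r_n>0$;*

*(ii) $\beta_n>0$, $\beta_n\to0$ and $\sum\beta_n=\infty$.*

*If $x_1\in C$ and $\{x_n\}$ is generated by (1.4), then $x_n\to q=P_{U\cap EP(\varphi)}(0)$.*

*Proof.* Fix $\varepsilon>0$, put $a_n=\|x_n-q\|^2$, and take $v_n=x_{n+1}$ in Lemma 3.1. For $n\notin J$ we have
$$a_{n+1}<a_n-\varepsilon\lambda\beta_n.\tag{3.5}$$
Since $a_n\ge0$ and $\sum\beta_n=\infty$, this cannot hold for all large $n$. So $J$ is infinite. By the lemma, there is $m\in J$ such that $a_{n+1}\le2\varepsilon$ whenever $n\in J$ and $n\ge m$. For $n\notin J$, (3.5) gives $a_{n+1}<a_n$. By induction, $a_n\le2\varepsilon$ for all $n>m$. As $\varepsilon$ was arbitrary, $a_n\to0$. $\square$

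**Remark 3.4.**

(i) Since $\frac2{2+L}<\frac2L$, Theorems 3.2 and 3.3 contain Theorems 3.1 and 3.2 of [13], respectively.

(ii) The proofs apply to any sequences satisfying the schemes, so they use no existence result. Such sequences do exist. Under (A1)–(A4), for $r>0$ and $x\in H$ there is a unique $u=Q_rx\in C$ with $\varphi(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in C$, and $Q_r$ is nonexpansive [4, 7]. So (1.4) is well defined. If $1-\lambda\beta_n\ge\lambda L/2$, expanding the square shows that $(1-\lambda\beta_n)I-\lambda\nabla g$ is Lipschitz with constant $1-\lambda\beta_n<1$. Banach's principle then gives a unique solution of (1.3). This condition holds for all large $n$, and for every $n$ under the hypotheses of [13].

## 4. Application

Let $H_2$ be a second real Hilbert space, $Q\subset H_2$ a nonempty closed convex set, and $A:H\to H_2$ a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [6] asks for a point of
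$$W=\{x\in C:\ Ax\in Q\}.$$

**Theorem 4.1.** *Let $\varphi$ satisfy (A1)–(A4), let $W\cap EP(\varphi)\neq\emptyset$, and let $0<\lambda<2/\|A\|^2$. Let $\{r_n\}$ and $\{\beta_n\}$ satisfy (i) and (ii) of Theorem 3.3. If $x_1\in C$ and $\{x_n\}$ is generated by (1.4) with $A^*(I-P_Q)A$ in place of $\nabla g$, then $x_n\to P_{W\cap EP(\varphi)}(0)$.*

*Proof.* The function $g(x)=\frac12\|Ax-P_QAx\|^2$ is convex, and its gradient is $A^*(I-P_Q)A$; see [5]. Since $W\neq\emptyset$, we have $U=W$. For $x,y\in C$, put $e=(I-P_Q)Ax-(I-P_Q)Ay$. Two applications of (F1) to $P_Q$ give $\langle e,P_QAx-P_QAy\rangle\ge0$. Hence
$$\langle\nabla g(x)-\nabla g(y),x-y\rangle=\langle e,Ax-Ay\rangle\ge\|e\|^2\ge\frac{\|\nabla g(x)-\nabla g(y)\|^2}{\|A\|^2}.$$
Theorem 3.3 applies with $L=\|A\|^2$. $\square$

## 5. Numerical results

The following example can be checked by hand.

**Example 5.1.** Let $H=C=\mathbb R^3$, with coordinates $x=(x^{(1)},x^{(2)},x^{(3)})$, and let
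$$g(x)=\tfrac12\big(x^{(1)}\big)^2,\qquad\varphi(x,y)=|y^{(2)}-1|-|x^{(2)}-1|.$$
Then $L=1$, $S=\{(0,1,s):s\in\mathbb R\}$ and $q=(0,1,0)$. Take
$$\lambda=1,\qquad\beta_n=\frac1{n+1},\qquad r_n=2+(-1)^n,\qquad x_1=(1,0,1).$$
These parameters satisfy the hypotheses of Theorem 3.3, but violate both $\lambda<\frac2{2+L}$ and (1.5). By induction, (1.4) gives
$$u_n=\Big(\frac{(-1)^{n-1}}{n!},\,1,\,\frac1n\Big),\qquad x_n=\Big(\frac{(-1)^{n-1}}{n!},\,1-\frac1n,\,\frac1n\Big).$$
Thus $\|x_n-q\|^2=2/n^2+1/(n!)^2\to0$.

If instead $\lambda\ge2$, then $|x^{(1)}_{n+1}|=(\lambda-1+\lambda\beta_n)|x^{(1)}_n|\ge|x^{(1)}_n|\ge1$, and $\{x_n\}$ does not converge to $q$. So the bound $\lambda<2/L$ in Theorem 3.3 cannot be relaxed in general.
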